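# A Short Convergence Proof for Doubly Smoothed Decentralized Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Smoothed²-DSGDAM algorithm solves decentralized nonconvex-PL minimax problems with primal and dual learning rates of the same scale, and its iteration complexity grows only as $\kappa^{3/2}$ with the condition number. Its existing analysis takes 27 lemmas and a potential function with ten weighted error terms. This paper derives the same convergence bound from four elementary lemmas. We show that dual smoothing adds only an explicit quadratic to the potential function, so the doubly smoothed saddle problem need not be analyzed. We then bound the sampling and consensus errors over the whole trajectory, so no weights need to be chosen. Our bound has explicit constants and improves two terms. We also correct one numerical constant in the original learning rates, and show by a counterexample that a correction is necessary.

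## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}(x,y)=\mathbb E[f^{(k)}(x,y;\xi^{(k)})],\tag{1}$$

where worker $k$ samples $f^{(k)}$ and communicates only with its neighbors. The function $f$ may be nonconvex in $x$ and obeys the Polyak-Łojasiewicz (PL) inequality in $y$.

The paper *Doubly Smoothed Decentralized Stochastic Minimax Optimization Algorithm*, cited below as [DS], introduced Smoothed²-DSGDAM for this problem. Its Theorem 4.2 yields the iteration complexity $O\big(\kappa^{3/2}/(K(1-\lambda)^2\epsilon^3)\big)$, where $1-\lambda$ is the spectral gap. However, its proof is long and hard to check. This leads to the following question:

*Can the same guarantee be proved, for the same algorithm and assumptions, by a short and self-contained argument?*

Two difficulties account for the length of the existing proof.

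**Challenge-1: How to use the PL condition after the dual variable is smoothed?** [DS] follows the saddle point of the doubly smoothed loss as both auxiliary variables move. This requires Lipschitz estimates for several nested solution maps, and an external theorem that transfers the PL condition to a value function.

**Challenge-2: How to untangle the errors?** Four estimation errors and six consensus errors feed into one another. [DS] puts all ten into the potential function and solves for weights that make them cancel at every iteration.

Our contributions are as follows.

- **For the optimization error, we remove the doubly smoothed saddle problem.** We write the potential function as that of the singly smoothed method plus $\frac{\gamma_2}{2}\|y-\hat y\|^2$. The update of $\hat y$ can only decrease this term. The PL condition is applied once, to $f$ itself.
- **For the decentralized errors, we remove the weighted potential.** In the mean-square norm of the whole trajectory, each mixing recursion is handled by one triangle inequality. The proof closes with two scalar inequalities.
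- **For the learning rates, we repair one constant.** The proof in [DS] requires an inequality that its printed learning rates can violate, and the algorithm can then diverge. We prove the theorem under a weaker form of that inequality.

Table 1: Ingredients of the two proofs.

| | [DS] | This paper |
|---|---|---|
| Lemmas | 27 | 4 |
| Lipschitz estimates for solution maps | 7 | 0 |
| Transfer theorem for the PL condition | used | not used |
| Weighted error terms in the potential | 10 | 0 |

## 2 Related Works

### 2.1 Stochastic Minimax Optimization

Zhang et al. (2020) introduced smoothed gradient descent ascent and its potential function. Yang et al. (2022) analyzed it for stochastic nonconvex-PL problems on one machine. Our Lemma A.1 uses their idea of comparing two proximal points through strong convexity and the PL condition. Zheng et al. (2023) introduced double smoothing and the potential function that [DS] adopts. The transfer theorem used in [DS] is from Yu et al. (2022). We keep this potential function but analyze it in a different form. Later work on smoothing, such as Zheng et al. (2025) and Khan & Xu (2026), treats other single-machine algorithms.

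Our counterexample adapts the known instability of gradient descent ascent on quadratics when the two time scales are too close (Li et al., 2022).

### 2.2 Decentralized Stochastic Minimax Optimization

Xian et al. (2021) and Huang & Chen (2023) combined gradient tracking with the STORM estimator (Cutkosky & Orabona, 2019) for minimax problems without smoothing. Bounding whole trajectories and closing a loop of inequalities is the small-gain method, which Nedić et al. (2017) applied to gradient tracking. Xin et al. (2021) used time-summed error bounds for decentralized STORM in minimization. Appendix C builds on these two ideas. We know of no earlier proof of the present theorem other than the one in [DS].

## 3 Method

### 3.1 Problem Setup

Write $z=(x,y)$ and $\Phi(x)=\max_y f(x,y)$. The assumptions are those of [DS].

**Assumption 3.1** (Smoothness). For all $k,z,z'$, we have $\mathbb E\|\nabla_x f^{(k)}(z;\xi)-\nabla_x f^{(k)}(z';\xi)\|^2\le L^2\|z-z'\|^2$, and likewise for $\nabla_y$.

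**Assumption 3.2** (PL condition). The maximum $\Phi(x)$ is finite and attained, and $\|\nabla_y f(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$.

**Assumption 3.3** (Variance). Both stochastic partial gradients of each $f^{(k)}$ are unbiased, with variance at most $\sigma^2$.

**Assumption 3.4** (Communication graph). The mixing matrix $W$ is symmetric and doubly stochastic. Its second largest eigenvalue in absolute value has modulus $\lambda<1$.

As usual, samples are independent across workers and iterations, $\kappa=L/\mu\ge1$, and $\Phi^*=\inf\Phi$ is finite. By Jensen's inequality, both partial gradients of each $f^{(k)}$, and hence of $f$, are $L$-Lipschitz.

### 3.2 Smoothed²-DSGDAM

For $\gamma_1,\gamma_2>L$, let

$$F^{(k)}(x,y;\hat x,\hat y)=f^{(k)}(x,y)+\tfrac{\gamma_1}2\|x-\hat x\|^2-\tfrac{\gamma_2}2\|y-\hat y\|^2,\qquad F=\tfrac1K\textstyle\sum_kF^{(k)}.$$

A symbol such as $x_t$ denotes the tuple $(x_t^{(k)})_{k=1}^K$, and $\bar x_t$ denotes its mean. Matrices act on the worker index, and $W_\eta=(1-\eta)I+\eta W$. We write $\nabla F_t(\xi)$ for the tuple of stochastic gradients of the $F^{(k)}$ at the local iterates of time $t$.

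**Algorithm 1** (from [DS]). All workers start at a common point $(x_0,y_0,\hat x_0,\hat y_0)$. The vectors $p_0=u_0$ and $q_0=v_0$ are the local stochastic gradients of $F^{(k)}$ in $x$ and in $y$, with batch size $B$. For $t=0,\dots,T-1$:

$$\begin{aligned}
x_{t+1}&=W_\eta x_t-\eta\beta_xp_t, & y_{t+1}&=W_\eta y_t+\eta\beta_yq_t,\\
\hat x_{t+1}&=W_\eta\hat x_t+\eta\hat\beta_x(x_{t+1}-\hat x_t), & \hat y_{t+1}&=W_\eta\hat y_t+\eta\hat\beta_y(y_{t+1}-\hat y_t),
\end{aligned}$$

$$\begin{aligned}
u_{t+1}&=(1-\rho_x\eta^2)\big(u_t-\nabla_xF_t(\xi_{t+1})\big)+\nabla_xF_{t+1}(\xi_{t+1}), & p_{t+1}&=Wp_t+u_{t+1}-u_t,\\
v_{t+1}&=(1-\rho_y\eta^2)\big(v_t-\nabla_yF_t(\xi_{t+1})\big)+\nabla_yF_{t+1}(\xi_{t+1}), & q_{t+1}&=Wq_t+v_{t+1}-v_t.
\end{aligned}$$

## 4 Convergence Analysis

Put $m=\gamma_1-L$, $\delta=1-\lambda$ and $\beta=\max\{\beta_x,\beta_y\}$.

**Definition 4.1.** Positive hyperparameters are *admissible* if

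$$\eta\le1,\qquad \rho_x\eta^2\le1,\qquad\rho_y\eta^2\le1,\qquad\hat\beta_y\le\delta/2,\tag{2}$$

$$\max\{\gamma_1\beta_x,\gamma_2\beta_y\}\le\frac{\delta^2}{72},\qquad \frac{L^2\beta}{K}\Big(\frac{\beta_x}{\rho_x}+\frac{\beta_y}{\rho_y}\Big)\le\frac{\delta^4}{48^2},\tag{3}$$

$$\beta_y\le\frac{m^2\beta_x}{64L^2},\qquad\hat\beta_x\le\frac{m\mu}{32\gamma_1}\min\Big\{\beta_y,\frac{\hat\beta_y}{\gamma_2}\Big\}.\tag{4}$$

The bound involves the same initial quantities as in [DS]:

$$\mathcal P_0=F(x_0,y_0;\hat x_0,\hat y_0)-2\min_xF(x,y_0;\hat x_0,\hat y_0)+2\sup_{\hat y}\min_x\max_yF(x,y;\hat x_0,\hat y),$$

$$G_x^2=\tfrac1K\textstyle\sum_k\|\nabla_xf^{(k)}(x_0,y_0)\|^2,\qquad G_y^2=\tfrac1K\sum_k\|\nabla_yf^{(k)}(x_0,y_0)\|^2 .$$

**Theorem 4.2.** *Under Assumptions 3.1–3.4, for all $\gamma_1,\gamma_2>L$ and all admissible hyperparameters, Algorithm 1 satisfies*

$$\begin{aligned}
&\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla_xf(\bar x_t,\bar y_t)\|^2+\kappa\|\nabla_yf(\bar x_t,\bar y_t)\|^2\big]\\
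&\le275\,\Lambda\Bigg[\frac{\mathcal P_0-\Phi^*}{\beta\eta T}+\frac{G_x^2+G_y^2}{T}+\sigma^2\sum_{i\in\{x,y\}}\Big(\frac1{BT}+\frac1{\rho_i\eta^2KBT}+\frac{\rho_i\eta^2}K+\rho_i^2\eta^4\Big)\Bigg],
\end{aligned}\tag{5}$$

*where $\Lambda=\beta\big(2/\beta_x+\gamma_1/\hat\beta_x\big)+\kappa\beta\big(2/\beta_y+\gamma_2/\hat\beta_y\big)$.*

We now specialize to the learning rates of [DS]. With $m'=\gamma_2-L$, its Eq. (55) can be written as

$$\beta_y=\frac{m^2\beta_x}{64L^2},\qquad\hat\beta_x=\frac{m^2m'^2\mu\,\beta_y}{1536\,\gamma_1(5\gamma_1^2\mu+16\gamma_2^2m)},\qquad\hat\beta_y=\frac{m^2m'^4\beta_y}{30720\,\gamma_1^3\gamma_2^2}.\tag{6}$$

**Corollary 4.3** (Theorem 4.2 and Corollary 4.3 of [DS]). *Fix any ratios $\gamma_1/L>1$ and $\gamma_2/L>1$. Assume (2), (6), and either (3) or the stronger Eq. (165) of [DS]. If*

$$\hat\beta_x\le\frac{m\mu}{32\gamma_1\gamma_2}\hat\beta_y\tag{7}$$

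*fails, lower $\hat\beta_x$ to the right-hand side, which changes it by at most a constant factor. Then (5) holds with $\Lambda=O(\kappa)$.*

*In particular, take $\beta_x=\Theta(\delta^2)$, $\rho_x=\rho_y=1/K$, $\eta=K\epsilon/\sqrt\kappa\le1$ and $B=\lceil\sqrt\kappa/\epsilon\rceil$. Treating $L,\sigma,G_x,G_y$ and $\mathcal P_0-\Phi^*$ as constants, the left side of (5) is $O(\epsilon^2)$ for*

$$T=\Theta\Big(\frac{\kappa^{3/2}}{K(1-\lambda)^2\epsilon^3}\Big).$$

**Remark 4.4** (The bound). With $\Lambda=O(\kappa)$, inequality (5) gives Eq. (7) of [DS] term by term. The terms $\kappa\sigma^2/T$ and $\kappa\sigma^2/(\rho_i\eta^2TB)$ there improve by factors $B$ and $K$, respectively. [DS] writes $\mathcal P_0$ for $\mathcal P_0-\Phi^*$, which amounts to normalizing $\Phi^*=0$. Some normalization is needed, since adding a constant to $f$ shifts $\mathcal P_0$ and leaves the iterates unchanged.

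**Remark 4.5** (The conditions). Conditions (2) and (7) ask for nothing beyond what the original proof requires. Its Eq. (165) contains $\rho_i\eta^2\le1$, its Eq. (70) uses $\eta<1$, and its Lemma D.4 assumes $\hat\beta_y\le\delta/4$. The second line of its Eq. (148) is

$$1536\,\gamma_1\gamma_2\hat\beta_x(1-\eta\hat\beta_y)^2\le m\mu\hat\beta_y,$$

which implies (7) because $\eta\hat\beta_y\le1/2$.

The rates (6) satisfy (7) without modification whenever $40\gamma_1^3\gamma_2\le m^2m'^2$, for example at $\gamma_1=2L$, $\gamma_2=400L$. They do not always satisfy it: Eq. (149) of [DS] loses a factor $\hat\beta_y^2\eta^2$ from its Eq. (69). The next result shows that (7) cannot simply be omitted.

**Proposition 4.6.** *Let $K=1$ and $f(x,y)=-(8x-y)^2/200$, with exact gradients. The assumptions hold with $L=1$, $\mu=1/100$ and $\Phi\equiv0$. Take $\gamma_1=\gamma_2=2$, any $\eta,\beta_x\in(0,1]$, and the unmodified rates (6). Then, from some initial point, $\|\nabla f(x_t,y_t)\|$ grows exponentially.*

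Appendices A–E contain all proofs.

## 5 Conclusion

The convergence rate of Smoothed²-DSGDAM follows from one descent inequality for the averaged iterates and one bound on the accumulated gradient error. Dual smoothing enters the descent inequality through a single quadratic term. It also imposes a separation (7) between the rates of the two auxiliary variables, without which the method can diverge.

## A The Structure of the Proof for Theorem 4.2

The proof compares two numbers. The first, $D$, measures the gradients and steps of the averaged iterates. The second, $R$, measures their accumulated gradient error. Up to initial and noise terms, Appendix B gives $D\le3R$ and Appendix C gives $R\le D/32$. Appendix D combines the two.

### A.1 Terminologies

Define

$$H(x;y,\hat x)=f(x,y)+\tfrac{\gamma_1}2\|x-\hat x\|^2,\qquad\psi(y,\hat x)=\min_xH(x;y,\hat x),$$

$$Q(\hat x)=\min_x\big\{\Phi(x)+\tfrac{\gamma_1}2\|x-\hat x\|^2\big\},\qquad\Gamma(y,\hat x)=Q(\hat x)-\psi(y,\hat x).$$

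None of these functions involves $\gamma_2$ or $\hat y$. The function $H$ is $m$-strongly convex in $x$. So is its supremum over $y$, which is the objective defining $Q$. Both minima are therefore attained.

For an $m$-strongly convex $\phi$ with minimizer $x^*$, we use the inequality $\phi(x)\ge\phi(x^*)+\frac m2\|x-x^*\|^2$. If $\phi$ is differentiable, we also use $\|x-x^*\|\le\|\nabla\phi(x)\|/m$ and $\phi(x^*)\ge\phi(x)-\|\nabla\phi(x)\|^2/(2m)$.

### A.2 Function Properties

**Lemma A.1.** *Let $x^*$ minimize $H(\cdot\,;y,\hat x)$, and let $w=\nabla_yf(x^*,y)$. Then $0\le\Gamma(y,\hat x)\le\|w\|^2/(2\mu)$, and for all increments $l,j$,*

$$\Gamma(y+l,\hat x+j)-\Gamma(y,\hat x)\le-\langle w,l\rangle+\frac{\gamma_1\|w\|\|j\|}{\sqrt{2m\mu}}+\frac L2\|l\|^2+\frac{(L\|l\|+\gamma_1\|j\|)^2}{2m}.\tag{8}$$

*Proof.* Let $x^\circ$ attain $Q=Q(\hat x)$, and write $\psi=\psi(y,\hat x)$. Strong convexity, used twice, and the PL condition at $(x^*,y)$ give

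$$\begin{aligned}
\psi+\tfrac m2\|x^*-x^\circ\|^2\le H(x^\circ;y,\hat x)\le Q
&\le\Phi(x^*)+\tfrac{\gamma_1}2\|x^*-\hat x\|^2-\tfrac m2\|x^*-x^\circ\|^2\\
&\le\psi+\tfrac{\|w\|^2}{2\mu}-\tfrac m2\|x^*-x^\circ\|^2 .
\end{aligned}$$

This proves the first claim, and also $\|x^*-x^\circ\|\le\|w\|/\sqrt{2m\mu}$.

For (8), evaluate both perturbed objectives at the old minimizers. The gradient of $H(\cdot\,;y+l,\hat x+j)$ at $x^*$ has norm at most $L\|l\|+\gamma_1\|j\|$. Hence

$$\begin{aligned}
Q(\hat x+j)&\le Q+\gamma_1\langle\hat x-x^\circ,j\rangle+\tfrac{\gamma_1}2\|j\|^2,\\
\psi(y+l,\hat x+j)&\ge\psi+\gamma_1\langle\hat x-x^*,j\rangle+\tfrac{\gamma_1}2\|j\|^2+\langle w,l\rangle-\tfrac L2\|l\|^2-\tfrac{(L\|l\|+\gamma_1\|j\|)^2}{2m}.
\end{aligned}$$

Subtract, and apply the Cauchy–Schwarz inequality to $\gamma_1\langle x^*-x^\circ,j\rangle$. ∎

Our potential function is

$$\mathcal P_t=H(\bar x_t;\bar y_t,\bar{\hat x}_t)+2\Gamma(\bar y_t,\bar{\hat x}_t)+\tfrac{\gamma_2}2\|\bar y_t-\bar{\hat y}_t\|^2.\tag{9}$$

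Since $H\ge\psi$ and $\Gamma\ge0$, we have $\mathcal P_t\ge Q(\bar{\hat x}_t)\ge\Phi^*$.

At $t=0$, this agrees with the $\mathcal P_0$ of Section 4. Indeed, take $j=0$ and $l=w/L'$ in (8), where $L'=L+L^2/m$. Then

$$\Gamma(y+l,\hat x)\le\Gamma(y,\hat x)-\frac{\|w\|^2}{2L'}\le\Big(1-\frac\mu{L'}\Big)\Gamma(y,\hat x),$$

so $\sup_y\psi(y,\hat x)=Q(\hat x)$. Moreover, $\psi(\hat y,\hat x)\le\min_x\max_yF(x,y;\hat x,\hat y)\le Q(\hat x)$, where the first inequality follows by choosing $y=\hat y$. Thus $\sup_{\hat y}\min_x\max_yF=Q$, and substitution gives (9).

## B Optimization Errors

Set $a=\eta\beta_x$, $b=\eta\beta_y$, $c=\eta\hat\beta_x/\gamma_1$ and $d=\eta\hat\beta_y/\gamma_2$. Since $\mu\le L<\gamma_2$, admissibility gives $\hat\beta_x\le\mu\beta_y/32\le\delta/2$. It also gives

$$\gamma_1a,\ \gamma_2b\le\tfrac1{72},\qquad\gamma_1c,\ \gamma_2d\le1,\qquad L^2b\le\tfrac{m^2a}{64},\qquad\gamma_1^2c\le\tfrac{m\mu}{32}\min\{b,d\}.\tag{10}$$

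Let $g_t$ and $h_t$ be $\nabla_xF$ and $\nabla_yF$ at the averaged iterates. Let $r_t=\gamma_1(\bar x_{t+1}-\bar{\hat x}_t)$ and $s_t=\gamma_2(\bar y_{t+1}-\bar{\hat y}_t)$. Because $W$ preserves means, $\bar p_t=\bar u_t$ and $\bar q_t=\bar v_t$. One iteration therefore moves $(\bar x,\bar y,\bar{\hat x},\bar{\hat y})$ by $(-a\bar u_t,\ b\bar v_t,\ cr_t,\ ds_t)$, and

$$\nabla_xf(\bar z_t)=g_t-r_t-\gamma_1a\bar u_t,\qquad\nabla_yf(\bar z_t)=h_t+s_t-\gamma_2b\bar v_t.\tag{11}$$

Define

$$\mathcal D_t=a(\|g_t\|^2+\|\bar u_t\|^2)+b(\|h_t\|^2+\|\bar v_t\|^2)+c\|r_t\|^2+d\|s_t\|^2.$$

**Lemma B.1.** *On every sample path,*

$$\mathcal P_{t+1}-\mathcal P_t\le-\tfrac1{16}\mathcal D_t+\tfrac a2\|\bar u_t-g_t\|^2+\tfrac b2\|\bar v_t-h_t\|^2 .$$

*Proof.* Drop the bars and the index $t$, and put $f_y=\nabla_yf(x,y)$. Updating $x$, $y$ and $\hat x$ in turn changes $H$ by at most

$$\big[-a\langle g,u\rangle+\gamma_1a^2\|u\|^2\big]+\big[b\langle f_y,v\rangle+Lab\|u\|\|v\|+\tfrac L2b^2\|v\|^2\big]-\tfrac c2\|r\|^2.$$

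The brackets follow from smoothness. The last term bounds the exact change $-c(1-\gamma_1c/2)\|r\|^2$. Likewise, updating $y$ and then $\hat y$ changes $\frac{\gamma_2}2\|y-\hat y\|^2$ by at most

$$b\langle f_y-h,v\rangle+\tfrac{\gamma_2}2b^2\|v\|^2-\tfrac d2\|s\|^2.$$

Adding twice (8), with $l=bv$ and $j=cr$, we obtain

$$\mathcal P_{t+1}-\mathcal P_t\le-a\langle g,u\rangle-b\langle h,v\rangle-\tfrac c2\|r\|^2-\tfrac d2\|s\|^2+T_1+T_2+T_3,$$

where

$$T_1=2b\langle f_y-w,v\rangle,\qquad T_2=\frac{2\gamma_1c\|w\|\|r\|}{\sqrt{2m\mu}},$$

$$T_3=\gamma_1a^2\|u\|^2+Lab\|u\|\|v\|+2\gamma_2b^2\|v\|^2+\frac{(Lb\|v\|+\gamma_1c\|r\|)^2}m.$$

By polarization, the first four terms equal $-\frac12\mathcal D+\frac a2\|u-g\|^2+\frac b2\|v-h\|^2$. We bound the other three using (10).

For $T_1$, we have $\|f_y-w\|\le L\|x-x^*\|\le L\|g\|/m$. Thus $\sqrt b\,\|f_y-w\|\le\sqrt a\,\|g\|/8$, and $T_1\le\mathcal D/8$.

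For $T_2$, the same estimate and (11) give

$$\sqrt{\min\{b,d\}}\,\|w\|\le\sqrt a\|g\|+\sqrt b\|h\|+\sqrt b\|v\|+\sqrt d\|s\|\le2\sqrt{\mathcal D-c\|r\|^2}.$$

Since $\gamma_1\sqrt{c/(2m\mu)}\le\sqrt{\min\{b,d\}}/8$, it follows that

$$T_2\le\tfrac12\sqrt c\,\|r\|\sqrt{\mathcal D-c\|r\|^2}\le\mathcal D/4.$$

In $T_3$, the first three terms total at most $3\mathcal D/72$. By Cauchy–Schwarz, the last is at most

$$\frac{L^2b+\gamma_1^2c}{m}\,\mathcal D\le\Big(\frac{ma}{64}+\frac{\mu b}{32}\Big)\mathcal D\le\frac{\mathcal D}{72}.$$

Hence $T_3\le\mathcal D/18$. Finally, $-\frac12+\frac18+\frac14+\frac1{18}\le-\frac1{16}$. ∎

## C Key Lemmas Related to the Decentralized Setting

For a sequence $A$ of random tuples, define

$$\|A\|_T^2=\sum_{t=0}^{T-1}\frac1K\sum_{k=1}^K\mathbb E\|A_t^{(k)}\|^2,\qquad A_t^\perp=(A_t^{(k)}-\bar A_t)_k,\qquad\Delta A_t=A_{t+1}-A_t.$$

A single vector is identified with a constant tuple, and $\|A^\perp\|_T\le\|A\|_T$. All norms below are finite, by induction on $t$ using Assumptions 3.1 and 3.3.

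We use one fact about linear recursions. Suppose $A_t=MA_{t-1}+S_t$ with $A_{-1}=0$, where the tuples have mean zero and $M$ has norm at most $1-\tau$ on such tuples. The triangle inequality gives $\|A\|_T\le(1-\tau)\|A\|_T+\|S\|_T$, that is,

$$\tau\|A\|_T\le\|S\|_T.\tag{12}$$

On mean-zero tuples, $\|W\|\le1-\delta$ and $\|W_\eta\|\le1-\eta\delta$. For $i\in\{x,y\}$, put

$$Z=L\|\Delta z\|_T,\qquad\nu=\frac{L\beta}{\delta^2}\le\frac1{72},\qquad\alpha_i=\rho_i\eta^2,\qquad N_i=\frac\sigma{\sqrt B}+\alpha_i\sigma\sqrt T.$$

We state both lemmas for the primal variable. Their dual versions have the same proofs, up to signs inside norms.

### C.1 Gradient Estimation Errors

Let $e_t^{(k)}$ be $u_t^{(k)}$ minus the exact gradient $\nabla_xF^{(k)}$ at the local iterate.

**Lemma C.1.** *We have $\sqrt{\alpha_x}\,\|e\|_T\le Z+N_x$ and $\|\bar e\|_T=\|e\|_T/\sqrt K$.*

*Proof.* Let $n_t^{(k)}(z)=\nabla_xf^{(k)}(z;\xi_{t+1}^{(k)})-\nabla_xf^{(k)}(z)$. The smoothing terms cancel from the error recursion, leaving

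$$e_{t+1}=(1-\alpha_x)e_t+\zeta_t,\qquad\zeta_t=\big[n_t(z_{t+1})-n_t(z_t)\big]+\alpha_xn_t(z_t).$$

Both $z_t$ and $z_{t+1}$ are determined before $\xi_{t+1}$ is drawn. Given the past, the $\zeta_t^{(k)}$ are therefore centered and independent across workers. By induction, $\mathbb E\langle e_t^{(k)},e_t^{(k')}\rangle=0$ for $k\ne k'$, which proves the second claim.

Centering also gives

$$\mathbb E\|e_{t+1}^{(k)}\|^2\le(1-\alpha_x)\mathbb E\|e_t^{(k)}\|^2+\mathbb E\|\zeta_t^{(k)}\|^2.$$

Summing yields $\alpha_x\|e\|_T^2\le\sigma^2/B+\|\zeta\|_T^2$. Assumptions 3.1 and 3.3 give $\|\zeta\|_T\le Z+\alpha_x\sigma\sqrt T$, and the first claim follows. ∎

### C.2 Consensus Errors

**Lemma C.2.** *We have*

$$L\|x^\perp\|_T\le3\nu(Z+N_x+G_x),\qquad L\|\Delta x^\perp\|_T\le9\eta\nu(Z+N_x+G_x).$$

*Proof.* Recall that $x_0^\perp=\hat x_0^\perp=0$. Apply (12) to the update of $x$, and then use $\Delta x^\perp=\eta(W-I)x^\perp-\eta\beta_xp^\perp$:

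$$\|x^\perp\|_T\le\frac{\beta_x}\delta\|p^\perp\|_T,\qquad\|\Delta x^\perp\|_T\le\frac{3\eta\beta_x}\delta\|p^\perp\|_T.\tag{13}$$

The update of $\hat x$ is linear, so its increments satisfy

$$\Delta\hat x_t^\perp=(W_\eta-\eta\hat\beta_xI)\Delta\hat x_{t-1}^\perp+\eta\hat\beta_x\Delta x_t^\perp,\qquad\Delta\hat x_{-1}^\perp=0.$$

Since $\hat\beta_x\le\delta/2$, the matrix has norm at most $1-\eta\delta+\eta\hat\beta_x\le1-\eta\hat\beta_x$. Thus (12) gives $\|\Delta\hat x^\perp\|_T\le\|\Delta x^\perp\|_T$.

On worker $k$, with the superscripts on the iterates suppressed, the update of $u$ reads

$$\Delta u_t=\big[\nabla_xf^{(k)}(z_{t+1};\xi_{t+1})-\nabla_xf^{(k)}(z_t;\xi_{t+1})\big]+\gamma_1(\Delta x_t-\Delta\hat x_t)-\alpha_xe_t+\alpha_xn_t(z_t).$$

By Lemma C.1 and $\alpha_x\le1$,

$$\|\Delta u^\perp\|_T\le Z+2\gamma_1\|\Delta x^\perp\|_T+(Z+N_x)+\alpha_x\sigma\sqrt T.$$

The initial smoothing term is common to all workers, so $p_0^\perp$ has root mean square at most $G_x+\sigma/\sqrt B$. Applying (12) to $p_{t+1}^\perp=Wp_t^\perp+\Delta u_t^\perp$ yields

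$$\delta\|p^\perp\|_T\le G_x+2(Z+N_x)+2\gamma_1\|\Delta x^\perp\|_T.$$

By (13) and (3), the last term is at most $\frac\delta{12}\|p^\perp\|_T$. Hence $\delta\|p^\perp\|_T\le3(Z+N_x+G_x)$. Substituting into (13) finishes the proof. ∎

## D Proof of Theorem 4.2

Define

$$D^2=\frac1{\eta\beta}\sum_{t=0}^{T-1}\mathbb E\mathcal D_t,\qquad R^2=\frac{\beta_x}\beta\|\bar u-g\|_T^2+\frac{\beta_y}\beta\|\bar v-h\|_T^2,$$

$$I_0^2=\frac{\mathcal P_0-\Phi^*}{\eta\beta},\qquad J=N_x+N_y+G_x+G_y,\qquad J'=\frac{N_x}{\sqrt{\alpha_xK}}+\frac{N_y}{\sqrt{\alpha_yK}}.$$

**Step 1: bounding $D$ by $R$.** Sum Lemma B.1 over $t$, use $\mathcal P_T\ge\Phi^*$, and take expectations. This gives $D^2\le16I_0^2+8R^2$, so

$$D\le4I_0+3R.\tag{14}$$

**Step 2: bounding $R$ by $D$.** Since $\|\Delta\bar z_t\|^2=a^2\|\bar u_t\|^2+b^2\|\bar v_t\|^2\le\eta\beta\mathcal D_t$, we have $L\|\Delta\bar z\|_T\le\eta\nu D$. Adding the bounds of Lemma C.2 gives $Z\le\eta\nu D+9\eta\nu(2Z+J)$. As $18\eta\nu\le1/4$,

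$$Z\le\tfrac43\eta\nu(D+9J)\le\tfrac1{54}(D+9J).\tag{15}$$

The gradient of the smoothing term is linear, so it commutes with averaging:

$$\bar u_t-g_t=\bar e_t+\frac1K\sum_k\big[\nabla_xf^{(k)}(z_t^{(k)})-\nabla_xf^{(k)}(\bar z_t)\big].$$

Lemmas C.1 and C.2 therefore give

$$\|\bar u-g\|_T\le\|\bar e\|_T+L\|z^\perp\|_T\le\frac{Z+N_x}{\sqrt{\alpha_xK}}+3\nu(2Z+J),$$

and likewise for $\bar v-h$. The second condition in (3) says that $\frac1{\beta K}\big(\frac{\beta_x}{\alpha_x}+\frac{\beta_y}{\alpha_y}\big)\le(48\eta\nu)^{-2}$. By the triangle inequality in $\mathbb R^2$, (15), and $3\sqrt2\,\nu\le1/16$,

$$\begin{aligned}
R&\le\frac Z{48\eta\nu}+3\sqrt2\,\nu(2Z+J)+J'\\
&\le\Big(\frac1{36}+\frac1{432}\Big)(D+9J)+\frac J{16}+J'\ \le\ \frac D{32}+J+J'.
\end{aligned}\tag{16}$$

**Step 3: combining the bounds.** Inequalities (14) and (16) imply $D\le5(I_0+J+J')$. After expanding $N_x$ and $N_y$, the sum $I_0+J+J'$ has eleven terms. Their squares add up to $T$ times the bracket in (5). By Cauchy–Schwarz, $D^2/T$ is at most $275$ times that bracket.

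Finally, (11) and Cauchy–Schwarz give

$$\|\nabla_xf(\bar z_t)\|^2\le\Big(\frac2a+\frac1c\Big)\mathcal D_t,\qquad\|\nabla_yf(\bar z_t)\|^2\le\Big(\frac2b+\frac1d\Big)\mathcal D_t.$$

The left side of (5) is therefore at most $\Lambda D^2/T$. ∎

## E Proofs of Corollary 4.3 and Proposition 4.6

### E.1 Proof of Corollary 4.3

We first check that Eq. (165) of [DS] implies (3). Let $S=(\beta_x/\rho_x+\beta_y/\rho_y)/K$. Two entries of that equation read $48\beta_x^2c_{3,1}\le\delta^4$ and $48\beta_x\beta_yc_{4,1}\le\delta^4$. Dropping nonnegative terms from the definitions of these constants, in Eqs. (121) and (125) there, gives

$$\beta_xc_{3,1}\ge48L^2S+108\gamma_1^2\beta_x,\qquad\beta_xc_{4,1}\ge48L^2S+108\gamma_2^2\beta_y.$$

Since $48\cdot108=72^2$, condition (3) follows.

Next, (6) gives the first part of (4), together with

$$\hat\beta_x\le\frac{m\mu\beta_y}{24576\,\gamma_1},\qquad\frac{\gamma_1\gamma_2\hat\beta_x}{m\mu\hat\beta_y}\le\frac{5\gamma_1^3\gamma_2}{4m^2m'^2}.$$

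The first inequality and (7) complete (4). The second shows that enforcing (7) costs at most a factor depending on $\gamma_1/L$ and $\gamma_2/L$, and costs nothing if $40\gamma_1^3\gamma_2\le m^2m'^2$.

In either case, $\beta_y=\Theta(\beta_x)$, $\hat\beta_x=\Theta(\mu\beta_x)$ and $\hat\beta_y=\Theta(L\beta_x)$. Hence $\Lambda=O(\kappa)$. The stated choices of $\beta_x,\rho_x,\rho_y,\eta,B,T$ make every term of (5) $O(\epsilon^2)$. ∎

### E.2 Proof of Proposition 4.6

With $\ell=8x-y$, we have $\nabla_xf=-8\ell/100$ and $\nabla_yf=\ell/100$, from which the assumptions follow directly. With one worker and exact gradients, $p_t=u_t=g_t$ and $q_t=v_t=h_t$. In the notation of Appendix B, (6) gives $c\le a$, $\max\{b,c,d\}<1/2$ and $c/d=16/321$.

For $\omega\ge0$, define

$$\phi_x(\omega)=\Big(\frac1a+\frac{2(1-2c)}{\omega+2c}\Big)^{-1},\qquad\phi_y(\omega)=\Big(\frac1b+\frac{2(1-2d)}{\omega+2d}\Big)^{-1}.$$

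Both functions are continuous and bounded, and $64\phi_x(0)\ge32c>d\ge\phi_y(0)$. By the intermediate value theorem, some $\omega>0$ satisfies $100\omega=64\phi_x(\omega)-\phi_y(\omega)$. Start from

$$x_0=\frac{8\phi_x(\omega)}{100\omega},\quad y_0=\frac{\phi_y(\omega)}{100\omega},\quad\hat x_0=\frac{2c(1+\omega)}{\omega+2c}x_0,\quad\hat y_0=\frac{2d(1+\omega)}{\omega+2d}y_0.$$

Then $\ell_0=1$ and $x_0-\hat x_0=\frac{\omega(1-2c)}{\omega+2c}x_0$, so $-ag_0=\omega x_0$. Similarly, $bh_0=\omega y_0$. The choices of $\hat x_0$ and $\hat y_0$ then give $cr_0=\omega\hat x_0$ and $ds_0=\omega\hat y_0$.

One iteration thus multiplies all four variables by $1+\omega$. The iteration is linear, so $\nabla_yf(x_t,y_t)=(1+\omega)^t/100$ for every $t$. ∎
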